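\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pET}{p_{\mathrm{ET}}}
\newcommand{\pLR}{p_{\mathrm{LR}}}
\newcommand{\pD}{p_{\mathrm{dens}}}
\newcommand{\pU}{p_{\mathrm{UMPU}}}

\begin{document}

\title[Equal-tail and likelihood-ratio p-values in NEFs]{Equal-tail and
likelihood-ratio p-values in natural exponential families: a short proof
that coincidence forces normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider continuous steep natural exponential families (NEFs) in which the
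equal-tail and likelihood-ratio (LR) two-sided $p$-values agree under every
simple null. Bar-Lev and Hoessly showed, by a fifth-order calculation, that
the variance function of such a family satisfies $(V^{2/3})'''=0$. We give a
short proof of the stronger statement that $V$ is constant, so that the family
is Gaussian. The proof consists of two differentiations and one integration,
and the generating density need only be continuous. It also yields their
density-at-the-mean identity and their power-variance characterization, and it
settles the one-observation problem that they left open. A separate argument
gives the same conclusion when the density-ordered and LR $p$-values agree.
Both characterizations extend to any single sample size, without Edgeworth
expansions.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A two-sided $p$-value requires a rule for comparing an observation in the left
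tail with one in the right tail. In a natural exponential family (NEF) there
are four standard rules: equal tail probabilities (ET), equal null density,
inversion of the uniformly most powerful unbiased (UMPU) tests, and equal
likelihood ratio (LR). They agree in the Gaussian family and usually differ
elsewhere; see Gibbons and Pratt \cite{GP} and Mudholkar and Chaubey \cite{MC}
for background. One may therefore ask in which families two given rules agree
under every null.

Bar-Lev, Bshouty and Letac \cite{BBL} answered this for the UMPU--LR pair,
where the solutions are the normal, gamma and inverse-Gaussian families.
Bar-Lev and Hoessly \cite{BH} studied the other five pairs. The three that do
not involve LR reduce to symmetry of the null law. Their main structural
result, \cite[Theorem~3.8]{BH}, concerns the ET--LR pair: coincidence
throughout the family implies that every mean is a median and that the
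variance function satisfies
\begin{equation}\label{eq:ODE}
9V^2V'''-9VV'V''+4(V')^3=0,\qquad\text{equivalently}\qquad (V^{2/3})'''=0 .
\end{equation}

Their proof, the only earlier one we know, starts from the symmetry of the log
likelihood ratio on the quantile scale. It computes the third derivative at
the median, deduces that the density is analytic, and then computes the fifth
derivative and substitutes seven auxiliary expressions into it. Equation
\eqref{eq:ODE} has non-Gaussian solutions, and normality is obtained in
\cite{BH} only under further hypotheses: a power variance function, or
coincidence for infinitely many sample sizes. The unrestricted problem is left
open there. It is related to the conjecture of Letac, Mattner and Piccioni
\cite{LMP} that an NEF in which every mean is a median is Gaussian.

We start from the same quantile symmetry but use it away from the median. The
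point is that \emph{any} two observations have the same likelihood ratio under
a suitable null. One differentiation then gives the identity
\[
u(x)D(y,x)=u(y)D(x,y),
\]
where $D$ is the Kullback--Leibler divergence in the mean parametrization and
$1/u(x)$ is the maximized likelihood at $x$. Differentiating this identity and
taking an expectation shows that $u$ is constant, and normality follows at
once. The case of constant $u$ is the known fact that a symmetric Bregman
divergence is quadratic; see Nielsen, Boissonnat and Nock
\cite[Lemma~2]{NBN}. Here that step takes one line, and the proof quotes
nothing beyond the elementary properties of NEFs.

There are three contributions. First, Theorem~\ref{thm:main} gives this short
proof, with normality in place of \eqref{eq:ODE} as its conclusion. It
contains Theorem~3.8, Proposition~3.9 and Corollary~3.11 of \cite{BH}. Second,
Theorem~\ref{thm:dens} settles the density--LR pair, also left open in
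\cite{BH}. Third, Corollary~\ref{cor:n} replaces the unbounded set of sample
sizes in \cite[Theorem~4.6 and Corollary~4.8]{BH} by a single sample size.

Section~\ref{sec:prelim} fixes notation. The main theorem is proved in
Section~\ref{sec:ETLR}, and its proof uses nothing that comes later.
Section~\ref{sec:densLR} treats density ordering, Section~\ref{sec:n} treats
samples, and Section~\ref{sec:disc} describes what remains. The appendices
give a compact account of the three pairs not involving LR and a regularity
lemma needed for samples.

\section{Definitions and preliminaries}\label{sec:prelim}

\subsection{Two-sided $p$-values from orderings}

Under the null, let $X$ take values in an open interval $S$, with distribution
function $F$ and a density $f$ that is positive and continuous on $S$. A
continuous score $\rho:S\to\R$, whose small values count as extreme, defines
\[
p_\rho(x)=\mathbb{P}\{\rho(X)\le\rho(x)\}.
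\]
If $\rho(x)<\rho(y)$, the set where $\rho$ lies strictly between these values
is open and nonempty, so it has positive probability. Hence
\begin{equation}\label{eq:ties}
p_\rho(x)=p_\rho(y)\quad\Longleftrightarrow\quad\rho(x)=\rho(y).
\end{equation}
We then say that $x$ and $y$ are \emph{tied}. The score $\min\{F,1-F\}$ gives
the equal-tail $p$-value $\pET=2\min\{F,1-F\}$, and the score $f$ gives the
density-ordered $p$-value $\pD$.

\subsection{Natural exponential families}

We follow the notation of \cite{BH}; for the basic facts see \cite{BN}. Let
$\mu(dx)=h(x)\,dx$ and $k(\theta)=\log\int e^{\theta x}\mu(dx)$, and suppose
that the interior $\Theta$ of the set where $k$ is finite is nonempty. The NEF
generated by $\mu$ has densities $e^{\theta x-k(\theta)}h(x)$,
$\theta\in\Theta$. The mean $k'$ is a smooth increasing bijection from
$\Theta$ onto the mean domain $M$. Its inverse $\psi$ is smooth, and the
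variance function is $V=1/\psi'>0$. The family is \emph{steep} if $M$ is the
interior of the convex support of $\mu$. It is \emph{Gaussian} if it equals
$\{N(m,\sigma^2):m\in\R\}$ for some $\sigma>0$. By uniqueness of moment
generating functions, this happens exactly when $k$ is quadratic, that is,
when $\psi$ is affine.

\begin{assumption}\label{ass:main}
The density $h$ is positive and continuous on an open interval $S$ and
vanishes elsewhere. The family is steep, so that $M=S$.
\end{assumption}

This is \cite[Assumption~2.5]{BH} with $C^2$ weakened to continuity. We index
the family by its mean, and write $P_m$, $\E_m$, $f_m$, $F_m$ for the law,
expectation, density and distribution function at $\theta=\psi(m)$. The
likelihood of an observation $x\in S$ is maximal at $m=x$. Put
\begin{equation}\label{eq:D}
u(x)=\frac1{f_x(x)},\qquad
D(x,m)=\log\frac{f_x(x)}{f_m(x)}=\int_m^x\{\psi(t)-\psi(m)\}\,dt .
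\end{equation}
The last equality holds because the logarithm is
$\{\psi(x)-\psi(m)\}x-k(\psi(x))+k(\psi(m))$, which vanishes at $x=m$ and has
$x$-derivative $\psi(x)-\psi(m)$. Thus $D$ is smooth, $D(x,m)>0$ for $x\ne m$,
and
\begin{equation}\label{eq:basic}
f_m(x)=\frac{e^{-D(x,m)}}{u(x)},\qquad
\partial_xD(x,m)=\psi(x)-\psi(m),\qquad
\partial_mD(x,m)=\frac{m-x}{V(m)} .
\end{equation}
The first of these is known as Hoeffding's formula; see Efron \cite{Efron}.

Under the null $P_m$, the score $-D(\cdot,m)$ gives the likelihood-ratio
$p$-value $\pLR$. Two $p$-values coincide \emph{throughout the NEF} if they
are equal as functions on $S$ under every null $P_m$.

\begin{lemma}[Every pair is tied under some null]\label{lem:tie}
For any $x<y$ in $S$ there is $m\in(x,y)$ such that $D(x,m)=D(y,m)$ and
\begin{equation}\label{eq:chord}
D(y,x)=(y-x)\{\psi(m)-\psi(x)\},\qquad D(x,y)=(y-x)\{\psi(y)-\psi(m)\}.
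\end{equation}
\end{lemma}

\begin{proof}
By the mean value theorem, choose $m$ with
$\int_x^y\psi(t)\,dt=(y-x)\psi(m)$. Substituting in \eqref{eq:D} gives all
three equalities.
\end{proof}

\section{Coincidence with the likelihood-ratio $p$-value}

\subsection{The equal-tail--LR pair}\label{sec:ETLR}

\begin{theorem}[ET--LR coincidence]\label{thm:main}
Under Assumption~\ref{ass:main}, $\pET=\pLR$ throughout the NEF if and only if
the NEF is Gaussian.
\end{theorem}

\begin{proof}
In a Gaussian family both $p$-values equal $P_m\{|X-m|\ge|x-m|\}$. Conversely,
assume coincidence and let $q_m=F_m^{-1}$. The quantiles $q_m(s)$ and
$q_m(1-s)$ are tied for ET, hence for LR, so
\begin{equation}\label{eq:sym}
D(q_m(s),m)=D(q_m(1-s),m),\qquad 0<s<1,\quad m\in S.
\end{equation}

\emph{Stage 1: a two-point identity.} Let $x<y$, and take $m$ from
Lemma~\ref{lem:tie}. Under $P_m$ these points are tied for LR, hence for ET,
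so $x=q_m(s)$ and $y=q_m(1-s)$ for some $s$. Differentiate \eqref{eq:sym} at
this $s$, using $q_m'=1/f_m(q_m)=u(q_m)e^{D(q_m,m)}$. The two exponential
factors are equal and cancel, leaving
\[
u(x)\{\psi(m)-\psi(x)\}=u(y)\{\psi(y)-\psi(m)\}.
\]
Multiplying by $y-x$ and using \eqref{eq:chord}, we get
\begin{equation}\label{eq:two}
u(x)D(y,x)=u(y)D(x,y).
\end{equation}
This is symmetric in $x,y$ and trivial for $x=y$, so it holds on $S\times S$.
It also shows that $u$ is smooth, since $u(y)=u(x)D(y,x)/D(x,y)$ for any
$x\ne y$.

\emph{Stage 2: an expectation.} Now let $x,m\in S$ be arbitrary.
Differentiating \eqref{eq:two} in $y$ at $y=m$ gives
\begin{equation}\label{eq:diff}
u(x)\{\psi(m)-\psi(x)\}=u'(m)D(x,m)+\frac{u(m)}{V(m)}\,(m-x).
\end{equation}
Multiply by $f_m(x)$. The left side becomes $\partial_xe^{-D(x,m)}$, whose
integral over $I_s=[q_m(s),q_m(1-s)]$, $0<s<1/2$, is zero by \eqref{eq:sym}.
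Therefore
\[
u'(m)\int_{I_s}D(x,m)f_m(x)\,dx=\frac{u(m)}{V(m)}\int_{I_s}(x-m)f_m(x)\,dx .
\]
As $s\downarrow0$, the right side tends to zero because $P_m$ has mean $m$,
while the integral on the left is positive and increases. Hence $u'(m)=0$ for
every $m$. So $u$ is constant, and \eqref{eq:diff} reduces to
$\psi(x)=\psi(m)+(x-m)/V(m)$. Thus $\psi$ is affine and the NEF is Gaussian.
\end{proof}

\begin{corollary}[{Bar-Lev and Hoessly
\cite[Theorem~3.8 and Proposition~3.9]{BH}}]\label{cor:BH}
Under Assumption~\ref{ass:main}, if $\pET=\pLR$ throughout the NEF, then:
\begin{enumerate}[label=(\roman*)]
\item $m$ is a median of $P_m$ for every $m\in M$;
\item $V$ satisfies \eqref{eq:ODE}, and $V(m)=(am^2+bm+c)^{3/2}$ for a
polynomial $am^2+bm+c$ that is positive on $M$;
\item $f_m(m)=C\,V(m)^{-1/3}$ for a constant $C>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, $P_m=N(m,\sigma^2)$. This law has median $m$, and
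both $V(m)$ and $f_m(m)$ are positive constants.
\end{proof}

The characterization in \cite[Corollary~3.11]{BH} is Theorem~\ref{thm:main}
restricted to power variance functions, so it no longer needs the
classification of those families.

\begin{remark}[Origin of the exponents $1/3$ and $2/3$]
Although the proof does not need this, the two necessary conditions of
\cite{BH} can be read from \eqref{eq:two} alone. Differentiating
\eqref{eq:diff} twice in $x$ gives
\[
u''(x)\{\psi(m)-\psi(x)\}-2u'(x)\psi'(x)-u(x)\psi''(x)=u'(m)\psi'(x).
\]
Setting $m=x$ gives $(u^3\psi')'=0$, that is, $u\propto V^{1/3}$.
Differentiating in $m$ instead shows that $u''V$ is constant. Hence
$(u^2)'''=2u^{-2}(u^3u'')'=0$, which is \eqref{eq:ODE}. For the Legendre
transform $k^*$ of $k$ this reads $\{((k^*)'')^{-2/3}\}'''=0$, the classical
Monge--Halphen equation of conics.

Regarded only as a functional equation, \eqref{eq:two} has non-Gaussian
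solutions. One is the inverse-Gaussian divergence $D(x,m)=(x-m)^2/(4m^2x)$
with the weight $u(x)=x$. Stage~2 excludes all of them by using the fact that
$e^{-D(\cdot,m)}/u$ is a density with mean $m$.
\end{remark}

\subsection{The density--LR pair}\label{sec:densLR}

Here Lemma~\ref{lem:tie} shows immediately that $u$ is constant. Since
\eqref{eq:two} is not available, we finish by comparison with a normal
density. No unimodality is assumed.

\begin{theorem}[Density--LR coincidence]\label{thm:dens}
Under Assumption~\ref{ass:main}, $\pD=\pLR$ throughout the NEF if and only if
the NEF is Gaussian.
\end{theorem}

\begin{proof}
In a Gaussian family both scores are strictly decreasing functions of $|x-m|$.
Conversely, assume coincidence. For $x<y$ and $m$ as in Lemma~\ref{lem:tie},
\eqref{eq:ties} gives $f_m(x)=f_m(y)$, so $u(x)=u(y)$. After rescaling $X$ we
may take $u\equiv\sqrt{2\pi}$.

Then $f_m<1/2$, so $P_m\{|X-z|>1/2\}\ge1/2$ and $\E_m|X-z|\ge1/4$ for all
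$m\in S$ and $z\in\R$. If $z$ were a finite endpoint of $S$, then
$\E_m|X-z|=|m-z|$ could be made arbitrarily small. Hence $S=\R$. Taking $z=m$
gives $V\ge1/16$, that is, $0<\psi'\le16$.

Let $w$ be a primitive of $\psi(x)-x$, so that $|w''|\le15$. Let $Z$ be
standard normal with density $\phi$. By \eqref{eq:D} and \eqref{eq:basic},
\[
f_m(x)=\phi(x-m)e^{-B_m(x)},\qquad B_m(x)=w(x)-w(m)-w'(m)(x-m).
\]
Suppose that the NEF is not Gaussian. Then $w$ is not affine, so no $B_m$ is
constant. Since $\E e^{-B_m(m+Z)}=1$, the strict form of Jensen's inequality
gives
\[
\E w(m+Z)-w(m)=\E B_m(m+Z)>0,\qquad m\in\R.
\]
Put $W(x)=\int_0^1\E w(x+\sqrt t\,Z)\,dt$. As $w''$ is bounded, Taylor's
formula shows that $W-w$ is bounded, and the heat equation gives
\[
W''(x)=\int_0^1\E w''(x+\sqrt t\,Z)\,dt=2\{\E w(x+Z)-w(x)\}>0 .
\]
Hence $W(x)-W'(0)x\to\infty$ as $|x|\to\infty$. The same is then true of
$w(x)-W'(0)x$, which therefore attains its minimum at some $m$. At this point
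$w'(m)=W'(0)$ and $B_m\ge0$, so $f_m\le\phi(\cdot-m)$. Both sides are
continuous and integrate to one, so $B_m\equiv0$, a contradiction.
\end{proof}

\section{Samples of a fixed size}\label{sec:n}

Let $X_1,\dots,X_n$ be i.i.d.\ from the NEF and let $T_n=X_1+\dots+X_n$. The
laws of $T_n$ form the NEF generated by $\mu^{*n}$. This family is absolutely
continuous and steep, with cumulant transform $nk$ and mean domain $nS$. Its
LR score $-nD(T_n/n,m)$ is also that of the full sample. A subscript $n$
indicates that a $p$-value is computed from the null law of $T_n$.

\begin{corollary}[One sample size suffices]\label{cor:n}
Let Assumption~\ref{ass:main} hold and fix $n\ge1$.
\begin{enumerate}[label=(\roman*)]
\item $p_{\mathrm{ET},n}=p_{\mathrm{LR},n}$ under every null if and only if
the NEF is Gaussian.
\item If the density of $T_n$ is continuous on $nS$, the same equivalence
holds for $p_{\mathrm{dens},n}=p_{\mathrm{LR},n}$.
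\end{enumerate}
\end{corollary}

\begin{proof}
If the NEF is Gaussian, so is the family of $T_n$, and the $p$-values agree.
For the converse we check that the family of $T_n$ satisfies
Assumption~\ref{ass:main}. In (i) this follows from the coincidence itself, by
Lemma~\ref{lem:reg}. In (ii) continuity is assumed, and positivity holds
because $h$ is bounded away from zero on compact subintervals of $S$.
Theorem~\ref{thm:main} or Theorem~\ref{thm:dens} now shows that $nk$, and
hence $k$, is quadratic.
\end{proof}

Part (i) contains \cite[Theorem~4.6]{BH}. Part (ii) contains
\cite[Corollary~4.8]{BH}, whose hypotheses include differentiability of the
density of $T_n$ near every point of $nS$. The local Edgeworth expansion
assumed there is not required.

\section{Discussion}\label{sec:disc}

Together with \cite{BBL} and \cite{BH}, Theorems~\ref{thm:main}
and~\ref{thm:dens} complete the classification of the six pairs under the
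regularity conditions of \cite{BH}. The UMPU--LR pair admits the normal, gamma
and inverse-Gaussian families, up to affine transformation. Each of the other
five pairs admits only the Gaussian family.

Our proofs use Lemma~\ref{lem:tie} for all pairs of observations, so they need
coincidence under every null and at every level. The mean--median condition
retains only the limiting case in which the two observations merge. We
therefore do not settle the conjecture of \cite{LMP}, and we do not reprove
the large-sample mean--median result \cite[Theorem~4.4]{BH}.

\appendix

\section{Symmetry at a fixed null}

For completeness we prove the fixed-null theorem of \cite{BH}. The
differentiations are essentially theirs. Writing the UMPU $p$-value through a
score allows the three cases to be treated together and removes the need for a
separate existence and nesting argument.

Fix $m$ and write $f=f_m$, $F=F_m$. The level-$\alpha$ UMPU test rejects
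outside an interval $(c_1,c_2)$ that has null probability $1-\alpha$ and
satisfies $\int_{c_1}^{c_2}(t-m)f(t)\,dt=0$; see \cite[Section~4.2]{LR}. Put
$\rho_{\mathrm U}(x)=\int_x^\infty(t-m)f(t)\,dt$, a function used up to sign
for computation in \cite[Section~5.2]{BH}. It has derivative $(m-x)f(x)$ and
tends to zero at both ends of $S$. The moment condition says that
$\rho_{\mathrm U}(c_1)=\rho_{\mathrm U}(c_2)$. So the UMPU rejection regions
are the sublevel sets of $\rho_{\mathrm U}$, and $\pU=p_{\rho_{\mathrm U}}$.

\begin{proposition}[{Bar-Lev and Hoessly \cite[Theorem~3.3]{BH}}]
Let Assumption~\ref{ass:main} hold. When $\pD$ is involved, assume also that
$f$ increases strictly up to an interior mode and decreases strictly after it.
Then any two of $\pET$, $\pU$, $\pD$ coincide under $P_m$ if and only if $P_m$
is symmetric about $m$.
\end{proposition}

\begin{proof}
Under symmetry each score is a strictly decreasing function of $|x-m|$.
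Conversely, let two of the $p$-values coincide. Take $\rho=\rho_{\mathrm U}$
if $\pU$ is one of them, and $\rho=\min\{F,1-F\}$ otherwise. This score
vanishes at both ends of $S$, and it is $C^1$ with nonzero derivative away
from its peak $c$. Its ties thus define a decreasing $C^1$ bijection
$x\mapsto y$ from $S\cap(-\infty,c)$ onto $S\cap(c,\infty)$. By
\eqref{eq:ties}, two of the following hold:
\[
\text{ET: } f(y)y'=-f(x),\qquad
\text{UMPU: } (y-c)f(y)y'=(x-c)f(x),\qquad
\text{dens: } f(y)=f(x).
\]
The three possible pairs give $y-c=c-x$, $y'=-1$, or $(y-c)y'=x-c$. Since
$y\downarrow c$ as $x\uparrow c$, in each case $y=2c-x$, and then
$f(2c-x)=f(x)$. So $P_m$ is symmetric about $c$, which must be its mean.
\end{proof}

If such a coincidence holds throughout the NEF, the third cumulant $k'''$
vanishes identically and the family is Gaussian. This is
\cite[Corollary~3.4]{BH}; see also \cite[Theorem~2]{LMP}.

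\section{Continuity of the generating density}

A convolution of continuous unbounded densities need not be continuous. The
next lemma deals with this point in Corollary~\ref{cor:n}(i). It adapts the
almost-everywhere differentiation in the proof of \cite[Theorem~1]{LMP}. In
its statement $S=M$, $\pET=2\min\{F_m,1-F_m\}$, and $D$ is defined by the
integral in \eqref{eq:D}.

\begin{lemma}\label{lem:reg}
Let a steep NEF be generated by $h(x)\,dx$, with $h$ merely measurable. If
$\pET=\pLR$ throughout the NEF, then $h$ agrees almost everywhere on $S$ with
a positive continuous function.
\end{lemma}

\begin{proof}
Put $A(\theta,z)=\int_{-\infty}^ze^{\theta t-k(\theta)}h(t)\,dt$. The partial
derivative $A_\theta(\theta,z)$ is the covariance of $X$ and
$\mathbf 1\{X\le z\}$ under the parameter $\theta$. It is jointly continuous
and strictly negative on $\Theta\times S$.

Fix $y\in S$. For $x<y$ in $S$ let $\theta(x)=(y-x)^{-1}\int_x^y\psi(t)\,dt$,
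so that $\theta'(x)=\{\theta(x)-\psi(x)\}/(y-x)>0$. By the proof of
Lemma~\ref{lem:tie}, $x$ and $y$ have the same $p$-value under the null with
mean $m=k'(\theta(x))\in(x,y)$. Moreover $F_m(m)=1/2$, because
$\pET(m)=\pLR(m)=1$. Hence
\[
A(\theta(x),x)+A(\theta(x),y)=1 .
\]
At a Lebesgue point $x$ of $h$, the partial derivative of $A$ in $z$ exists
and equals $e^{\theta x-k(\theta)}h(x)$. As $A_\theta$ is continuous, $A$ is
differentiable at $(\theta(x),x)$, and the chain rule gives
\[
e^{\theta(x)x-k(\theta(x))}h(x)
=-\theta'(x)\{A_\theta(\theta(x),x)+A_\theta(\theta(x),y)\}.
\]
The right side is positive and continuous in $x$. So $h$ has a positive
continuous version on $S\cap(-\infty,y)$ for every $y\in S$, and these
versions agree on their overlaps.
\end{proof}

\begin{thebibliography}{9}

\bibitem{GP} J. D. Gibbons and J. W. Pratt, P-values: interpretation and
methodology, \emph{The American Statistician} \textbf{29} (1975), 20--25.

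\bibitem{MC} G. S. Mudholkar and Y. P. Chaubey, On defining P-values,
\emph{Statistics \& Probability Letters} \textbf{79} (2009), 1963--1971.

\bibitem{BBL} S. K. Bar-Lev, D. Bshouty and G. Letac, Normal, gamma and
inverse-Gaussian are the only NEFs where the bilateral UMPU and GLR tests
coincide, \emph{The Annals of Statistics} \textbf{30} (2002), 1524--1534.

\bibitem{BH} S. K. Bar-Lev and L. Hoessly, Exact two-sided p-values in natural
exponential families: coincidence, non-uniqueness, and sample-size stability,
arXiv:2608.28221, 2026.

\bibitem{LMP} G. Letac, L. Mattner and M. Piccioni, The median of an
exponential family and the normal law, \emph{Statistics \& Probability
Letters} \textbf{133} (2018), 38--41.

\bibitem{NBN} F. Nielsen, J.-D. Boissonnat and R. Nock, Bregman Voronoi
diagrams: properties, algorithms and applications, arXiv:0709.2196, 2007.

\bibitem{BN} O. E. Barndorff-Nielsen, \emph{Information and Exponential
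Families in Statistical Theory}, Wiley, Chichester, 1978.

\bibitem{Efron} B. Efron, \emph{Exponential Families in Theory and Practice},
Cambridge University Press, 2022.

\bibitem{LR} E. L. Lehmann and J. P. Romano, \emph{Testing Statistical
Hypotheses}, 4th ed., Springer, Cham, 2022.

\end{thebibliography}

\end{document}
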